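# An Altruism Level of 3/5 Confines a Lightly Seeded Epidemic to One Location in a Pandemic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pandemic location game of Brown, Collins, Hill, Barboza and Hines, selfish individuals can settle too densely and fully altruistic individuals can settle arbitrarily sparsely. We ask whether an intermediate level of altruism $\alpha$, shared by everyone, avoids both failures when the initial infected fraction $\eta$ is small. First, we show that if $\alpha\ge 3/5$, then in every stable state the infection probability is $O(\eta^{1/4})$ at all locations but at most one, whatever the reproduction number $R_0$ and isolation cost $C$. The constant $3/5$ and the exponent $1/4$ are sharp. Second, fix $c=CR_0\le1$. The price of anarchy over evolutionarily stable states with at least two locations tends to $1$ as $\eta\to0$ if and only if $(6-3c)/(10-3c)\le\alpha<1$. In this range, some stable state is always asymptotically optimal, and every stable state asymptotically minimizes infections given its number of locations. Finally, if susceptibility is gamma distributed with mean $1$ and variance $v<1$ and is unknown to individuals, the threshold $3/5$ becomes $3(1+v)/(5+v)$. For $v\ge1$, no level $\alpha<1$ suffices.

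## I. Introduction

The course of an epidemic depends on how much people care about infecting one another. Brown et al. [1] study this dependence in a nonatomic game in which each individual chooses where to live and an SIR epidemic then runs at every location. They compare two populations, which fail in opposite directions:

1. Selfish individuals can remain in locations so dense that most residents are infected.
2. Fully altruistic individuals can remain spread over arbitrarily many nearly empty locations, so their price of anarchy is infinite.

This paper asks how much altruism is the right amount. We let each individual add a fraction $\alpha$ of the cost she imposes on others to her own cost, as in the model of Chen and Kempe [2].

Earlier results suggest that any choice of $\alpha$ will be a compromise. In nonatomic routing with nondecreasing semi-convex latencies, the price of anarchy is at most $1/\alpha$ [2], which guarantees optimality only at $\alpha=1$. In $n$-player fair cost sharing, the worst case is $n/(1-\alpha)$ [3], which is best at $\alpha=0$. The pandemic game contains both a congestion term and a shared fixed cost.

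We find instead that a whole interval of altruism levels works when few people are initially infected. Just above the epidemic threshold, an additional resident runs almost no risk herself but causes two further infections. As the location grows, each unit increase in her own risk removes at least $5/3$ of these further infections. So for $\alpha\ge3/5$ she prefers a larger outbreak to a smaller one, and two outbreaks cannot stably coexist. Meanwhile, any remaining self-interest destabilizes the coexistence of needlessly small locations. Together these effects hold all locations but one near the epidemic threshold.

One inefficiency remains. For $\alpha<1$, nobody moves alone to an empty location. A society with too few locations therefore keeps too few, and its one outbreak may be large. We compare such states with a planner who is limited to the same locations.

The bounds of [1] cover only $\alpha\in\{0,1\}$, and to our knowledge intermediate levels have not been studied in this game. The least altruism needed for optimal equilibria has been studied in other games by Apt and Schäfer [4] and by Hoefer and Skopalik [5]. Lynch et al. [6] study how weak altruism can induce infected people to isolate in a well-mixed population.

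Several ideas behind our analysis are also known. The shape of the SIR final size can make very unequal allocations optimal [7], [8], and infection externalities are not monotone in transmissibility [9]. The tendency of stable cities to be too large goes back to Henderson [10]. Our new tool is a sharp differential inequality for the infection externality, valid for every initial infected fraction.

## II. Model

### A. Epidemic Model

An instance of the game of [1] is $G=(R_0,\eta,C)$, with $R_0>0$, $C>0$ and $\eta\in(0,1)$. An *allocation* $x=(x_1,\dots,x_K)$ divides a unit population among finitely many inhabited locations, with each $x_i>0$. We work with the local reproduction numbers $y_i:=R_0x_i$, which sum to $R_0$.

A fraction $\eta$ of each location is initially infected. At a location with local reproduction number $y$, the probability of eventual infection is the solution $p=P(y)\in(\eta,1)$ of the SIR final-size equation
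$$1-p=(1-\eta)e^{-yp}.\tag{1}$$
We write $\rho(y):=yP(y)$ and $\lambda:=-\log(1-\eta)$. Note that $\eta\le\lambda$, and that $\lambda\sim\eta$ as $\eta\to0$.

### B. Nonatomic Game with Partial Altruism

A resident of location $i$ pays the isolation cost $C/x_i=c/y_i$, where $c:=CR_0$. Our efficiency results assume $c\le1$, meaning that the isolation of living at the epidemic threshold $y=1$ costs no more than certain infection.

The *attack rate* and the *social cost* of an allocation are
$$A(x):=\sum_i x_iP(y_i),\qquad J(x):=CK+A(x).$$
Let $J^*$ be the infimum of $J$ over all allocations. Let $A_K^*$ and $J_K^*$ be the infima of $A$ and $J$ over allocations with at most $K$ locations.

In [1], a selfish individual perceives the cost $c/y+P(y)$ and an altruist perceives the marginal social cost $\rho'(y)$. An individual with *altruism level* $\alpha\in[0,1]$ perceives their convex combination,
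$$g(y):=(1-\alpha)\frac cy+P(y)+\alpha\,yP'(y).\tag{2}$$
An empty location costs a selfish individual $\infty$ and an altruist $C+\eta$. It therefore costs $\infty$ whenever $\alpha<1$.

**Definition 1.** An allocation is an *equilibrium* if all the costs $g(y_i)$ are equal and do not exceed the cost of an empty location. An equilibrium is:

1. an *evolutionarily stable state* (ESS) if $K=1$ or $g'(y_i)>0$ for all $i$;
2. a *dispersed ESS* if it is an ESS with $K\ge2$;
3. a *stable state* if it locally minimizes the potential $\Phi:=\sum_i\int_1^{y_i}g$ among allocations on the same $K$ locations.

The first notion is that of [1]. The third is the usual stability criterion for potential games [11], and it includes every ESS. At a stable state, $g'(y_i)+g'(y_j)\ge0$ for $i\ne j$, so **at most one location has $g'(y_i)<0$**.

We use two worst-case measures:

- $W(\alpha,\eta)$ is the supremum of $A(x)$ over all $R_0$, all $C$ and all dispersed ESS.
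- $\mathrm{PoA_d}(\alpha,c,\eta)$ is the supremum of $J(x)/J^*$ over all $R_0$, with $C=c/R_0$, and all dispersed ESS.

The single-location allocation is an ESS for every $\alpha<1$. It is excluded from these two measures but covered by our results on stable states.

## III. Our Contributions

Theorem 3.4 shows that, for $\alpha<1$,
$$\lim_{\eta\to0}W(\alpha,\eta)=0\iff\alpha\ge\frac35 .$$
Theorems 3.5 and 3.6 show that, for $c\in(0,1]$,
$$\lim_{\eta\to0}\mathrm{PoA_d}(\alpha,c,\eta)=1\iff\alpha_c\le\alpha<1,\qquad \alpha_c:=\frac{6-3c}{10-3c}\in\Big[\frac37,\frac35\Big).$$
Theorem 3.7 constructs asymptotically optimal stable states in this range, and Theorem 3.8 treats unequal susceptibility. We begin with the inequality on which these results rest.

### A. A Foundational Inequality

Solving (1) for $y$ gives
$$y=Y(p):=\varphi(p)-\frac\lambda p,\qquad \varphi(p):=\frac{-\log(1-p)}p=\sum_{n\ge0}\frac{p^n}{n+1}.$$
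Since $Y(\eta)=0$ and $Y'>0$, the function $P$ is a smooth increasing bijection from $(0,\infty)$ to $(\eta,1)$.

We regard the *infection externality* $yP'(y)$ as a function of $p$. It and its counterpart at $\eta=0$ are
$$w(p):=\frac{Y(p)}{Y'(p)},\qquad w_0(p):=\frac{\varphi(p)}{\varphi'(p)}.$$
As $\eta\to0$, we have $w\to w_0$ and $w'\to w_0'$ locally uniformly on $(0,1)$. Differentiating (2) gives
$$g'(y)=P'(y)\left[1+\alpha w'(p)-\frac{(1-\alpha)c}{y\,w(p)}\right],\qquad p=P(y).\tag{3}$$

**Lemma 3.1.** Both $w$ and $w_0$ satisfy
$$p(1-p)(w'-1)=w\,(2-3p-w).\tag{4}$$
Moreover, $w_0(0)=2$, $w_0'(0)=-5/3$, and $w_0''<-2/9$ on $(0,1)$. For every $p\in(\eta,1)$, we have $Yw<\varphi w_0<2$ and
$$w'(p)\le w_0'(p)+\frac{8\lambda}{p^3}\le-\frac53-\frac{2p}9+\frac{8\lambda}{p^3}.\tag{5}$$
Finally, if $p\to0$ and $\lambda/p^2\to0$, then
$$w'(p)=-\frac53-\Big(\frac29+o(1)\Big)p+(8+o(1))\frac{\lambda}{p^3}.\tag{6}$$

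*Proof.* Differentiating $(1-p)(pY)'=1$ gives $p(1-p)Y''=Y-(2-3p)Y'$. Substituting this in $w'=1-YY''/Y'^2$ yields (4). The same computation applies to $\varphi$.

The series for $\varphi$ gives $w_0=2-\frac53p-\frac19p^2+O(p^3)$. Differentiating (4) twice gives
$$p(1-p)w_0'''=-2(1+w_0')^2-(2w_0-p)w_0''.\tag{7}$$
Suppose that $w_0''$ has a first zero in $(0,1)$. There $w_0'''\ge0$ and $w_0'<-5/3$, which contradicts (7). Hence, on $(0,1)$,
$$w_0''<0,\qquad w_0'<-\tfrac53,\qquad 0<w_0<2-\tfrac53p.$$

At any $p\in(0,1)$ with $w_0''(p)\ge-2/9$, equation (7) now gives
$$p(1-p)w_0'''<-\tfrac89+4\cdot\tfrac29=0.$$
Suppose such a point $p_1$ exists. Since $w_0''(0)=-2/9$, the maximum of $w_0''$ on $[0,p_1]$ is attained at a point of $(0,p_1]$. At that point $w_0''\ge-2/9$ and $w_0'''\ge0$, a contradiction. Thus $w_0''<-2/9$.

Next, $\varphi'=\sum_n\frac{n+1}{n+2}p^n\ge\frac1{2(1-p)}$ and $(p\varphi)'=\frac1{1-p}$. Therefore
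$$0<\delta:=w_0-w=\frac{\lambda\,(p\varphi)'}{\varphi'\,(p^2\varphi'+\lambda)}\le\frac{4\lambda(1-p)}{p^2}.\tag{8}$$
In particular $Yw<\varphi w_0$. Also $(\varphi w_0)'=\varphi(1+w_0')<0$, so $\varphi w_0<2$.

Subtracting the two instances of (4) and using $w<w_0<2-\frac53p$, we obtain
$$p(1-p)(w'-w_0')=\delta\,(w_0+w-2+3p)\le2\delta.\tag{9}$$
Together with (8), this proves (5). If $p\to0$ and $\lambda/p^2\to0$, then $\delta=(4+o(1))\lambda/p^2$ and $w_0+w-2+3p\to2$. The equality in (9) then gives (6). ∎

The next lemma describes the limit $\eta\to0$ and bounds what a planner can achieve. Let $P_0(y):=0$ for $y\le1$ and $P_0(y):=\varphi^{-1}(y)$ for $y>1$. For real $u$, let
$$h(u):=(1+u)P_0(1+u),$$
which vanishes for $u\le0$.

**Lemma 3.2.** We have $P_0\le P\le P_0+\sqrt{2\lambda}$. The function $h$ is strictly concave on $[0,\infty)$, and $1<h'<2$ on $(0,\infty)$. Every allocation with at most $K$ locations satisfies
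$$A(x)\ge\frac{h(R_0-K)}{R_0}.\tag{10}$$

*Proof.* We have $\varphi(P)=y+\lambda/P$ and $\varphi(P_0)=\max\{y,1\}$, so $P\ge P_0$. Since $\varphi'\ge1/2$, it follows that $(P-P_0)/2\le\lambda/P$. Hence $(P-P_0)^2\le2\lambda$.

For $u>0$ we have $h'(u)=p+w_0(p)$, where $p=P_0(1+u)$. By Lemma 3.1, this decreases strictly from $2$. It exceeds $p$, so its limit as $p\to1$ is at least $1$.

Finally, $h$ is nondecreasing, and concavity makes it subadditive on $[0,\infty)$. Thus
$$R_0A(x)\ge\sum_ih(y_i-1)\ge h\Big(\sum_i(y_i-1)^+\Big)\ge h(R_0-K).\qquad∎$$

### B. Characterizing Equilibria

The following proposition applies to every location of a dispersed ESS, and to all but at most one location of a stable state. Define
$$\sigma:=\frac{5\alpha}3-1+\frac{(1-\alpha)c}2 .$$
For $c\le1$, we have $\sigma\ge0$ exactly when $\alpha\ge\alpha_c$. For $\alpha<1$, also define
$$\mu:=\frac{2\eta}{1-\alpha},\qquad s:=\mu^{1/3}+\mu^{1/2}.$$

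**Proposition 3.3.** Suppose that $g'(y)\ge0$, and let $p=P(y)$.

1. We have $\sigma p^3+\frac{2\alpha}9p^4\le8\alpha\lambda$. In particular, if $\alpha>0$ and $\sigma\ge0$, then $p\le(36\lambda)^{1/4}$.
2. If $y<1$, then $g(y)\le2\eta/(1-y)^3$.
3. If $\alpha<1$ and $c\le1$, then $c/y\le c+s$.

Point 1 says that enough altruism keeps such a location from lying far above the epidemic threshold. Point 3 says that any self-interest keeps it from lying far below.

*Proof.* By (3), (5) and $yw<2$,
$$0\le1+\alpha\Big(-\frac53-\frac{2p}9+\frac{8\lambda}{p^3}\Big)-\frac{(1-\alpha)c}2,$$
which is point 1.

Point 3 is trivial for $y\ge1$, so let $y<1$. Equation (1) gives $1-p\ge1-\eta-yp$, and thus $p\le\eta/(1-y)$. Differentiating (1) gives
$$w=\frac{yp(1-p)}{1-y(1-p)}.\tag{11}$$
Therefore
$$w\le\frac{yp(1-p)}{1-y}\le\frac{\eta y}{(1-y)^2}.$$
The first of these inequalities and (4) give $w'\le1+2y/(1-y)$, so $1+\alpha w'\le2/(1-y)$. By (3),
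$$(1-\alpha)c\le yw\,(1+\alpha w')\le\frac{2\eta y^2}{(1-y)^3}.\tag{12}$$
Substituting these bounds in (2) proves point 2:
$$g(y)\le\frac{2\eta y}{(1-y)^3}+\frac\eta{1-y}+\frac{\eta y}{(1-y)^2}=\frac{\eta(1+y)}{(1-y)^3}.$$

For point 3, put $t:=c/y-c$. Then (12) reads $t^3\le\mu(c^2+ct)$, so $t^3\le\mu(1+t)$. If $t>s$, we would have $t^3>t^2\mu^{1/3}+t^2\mu^{1/2}>\mu+t\mu$. Hence $t\le s$. ∎

### C. The Worst-Case Size of Outbreaks

**Theorem 3.4.** If $\alpha\ge3/5$, then in every stable state of every instance, all locations but at most one have infection probability at most $(36\lambda)^{1/4}$. Furthermore:

1. If $\alpha<3/5$, then as $\eta\to0$,
$$W(\alpha,\eta)\to p_\alpha:=\sup\{p\in(0,1):1+\alpha w_0'(p)>0\}>0.$$
2. If $\alpha=3/5$, then $W(\alpha,\eta)\le(36\lambda)^{1/4}$.
3. If $3/5<\alpha<1$, then $W(\alpha,\eta)\le\big(\frac{24\alpha\lambda}{5\alpha-3}\big)^{1/3}$.

In points 2 and 3, the ratio of the two sides tends to $1$ as $\eta\to0$.

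The transition is steep. Numerically $p_{1/2}\approx0.69$, so at $\alpha=1/2$ a vanishing seed can still infect about 69% of the population in a dispersed ESS. At $\alpha=3/5$ it can infect only a vanishing fraction.

*Proof.* If $\alpha\ge3/5$, then $\sigma\ge(5\alpha-3)/3\ge0$ for every $c$. The first assertion and the bounds in points 2 and 3 therefore follow from point 1 of Proposition 3.3.

We claim that, for every $\alpha<1$,
$$W(\alpha,\eta)=\sup\{p\in(\eta,1):1+\alpha w'(p)>0\}.\tag{13}$$
By (3), every location of a dispersed ESS has its infection probability in this set, and $A(x)$ is an average of these probabilities. Conversely, given $p$ in the set, take $R_0=2Y(p)$. For small enough $C$, the allocation $(\frac12,\frac12)$ is an ESS with attack rate $p$. This proves (13).

For point 1, $p_\alpha>0$ because $1+\alpha w_0'(0)>0$. Recall that $w_0'$ is strictly decreasing. Each fixed $p\in(0,p_\alpha)$ therefore belongs to the set in (13) for small $\eta$. If $p_\alpha<q<1$, then (5) gives, for all $p\ge q$,
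$$1+\alpha w'(p)\le1+\alpha w_0'(q)+8\lambda/q^3,$$
which is negative for small $\eta$. Thus $W\to p_\alpha$.

For sharpness in points 2 and 3, fix $\theta\in(0,1)$ and let $p$ be $\theta$ times the stated bound. Then (6) applies, and
$$1+\alpha w'(p)=\begin{cases}\frac{2\alpha p}{9}\,\big(\theta^{-4}-1+o(1)\big),&\alpha=3/5,\\[2pt] \frac{5\alpha-3}{3}\,(\theta^{-3}-1)+o(1),&\alpha>3/5.\end{cases}$$
Both expressions are positive for small $\eta$, so $W\ge p$ by (13). ∎

### D. The Worst-Case and Best-Case Cost of Equilibria

We now account for the cost of isolation as well as infection.

**Theorem 3.5.** Let $c\le1$ and $\alpha_c\le\alpha<1$, and put $\varepsilon:=5\lambda^{1/4}+s$.

1. Every dispersed ESS satisfies $c\le J^*\le J(x)\le c+\varepsilon$.
2. Every stable state with $K$ locations satisfies
$$A(x)\le A_K^*+5\lambda^{1/4},\qquad J(x)\le J_K^*+C+\varepsilon.$$

For fixed $\alpha$, the error $\varepsilon$ is $O(\eta^{1/4})$ as $\eta\to0$, and it does not depend on $R_0$ or $C$. By point 2, a planner who rearranges people among the inhabited locations can prevent almost no infections. If she may also close locations, she saves at most the cost of one location, plus $\varepsilon$.

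*Proof.* By Lemma 3.2, any allocation with $K$ locations satisfies
$$R_0J\ge cK+(R_0-K)^+\ge cR_0.$$
So $J^*\ge c$. At a dispersed ESS, Proposition 3.3 gives
$$J(x)=\sum_ix_i\Big(\frac c{y_i}+P(y_i)\Big)\le c+s+(36\lambda)^{1/4}\le c+\varepsilon.$$
This proves point 1.

For point 2, label the locations so that $g'(y_i)\ge0$ for $i<K$. Write $z:=y_K$ and $\ell:=\lambda^{1/4}$. We first show that
$$A(x)\le\frac{h(R_0-K)}{R_0}+5\ell.\tag{14}$$
We may assume $\ell<1/5$. Applying Proposition 3.3 to the first $K-1$ locations and Lemma 3.2 to the last gives
$$R_0A(x)\le\sqrt6\,\ell\,(R_0-z)+h(z-1)+\sqrt2\,\ell^2z\le\sqrt6\,\ell R_0+h(z-1).$$
If $z\le1$, then $h(z-1)=0$ and (14) follows.

Suppose $z>1$. With $p=P(z)$, equation (11) gives $\rho'(z)=p/(1-z(1-p))>1$. The common equilibrium cost is therefore at least $\alpha\ge3/7$. By point 2 of Proposition 3.3, any location with $y_i<1$ satisfies
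$$(1-y_i)^3\le\frac{2\eta}\alpha\le\frac{14}3\ell^4<\ell^3.$$
Hence $1-y_i\le\frac54\ell y_i$ for every $i<K$, and
$$z-1=R_0-K+\sum_{i<K}(1-y_i)\le R_0-K+\tfrac54\ell R_0.$$
Since $h$ is nondecreasing and $2$-Lipschitz, and $\sqrt6+\frac52<5$, we obtain (14). With (10), this proves the bound on $A(x)$.

For the bound on $J(x)$, let $m:=\min\{K,R_0\}$. Point 3 of Proposition 3.3 gives
$$C(K-1)=\sum_{i<K}x_i\frac c{y_i}\le CR_0+s,$$
so $CK\le Cm+C+s$. By (14),
$$J(x)\le Cm+\frac{h(R_0-K)}{R_0}+C+\varepsilon.$$
On the other hand, any allocation with $k\le K$ locations costs at least
$$Ck+\frac{h(R_0-k)}{R_0}\ge Cm+\frac{h(R_0-K)}{R_0}.$$
For $k\ge m$, this inequality holds by monotonicity. For $k<m$, it holds because $h(R_0-k)-h(R_0-m)\ge m-k\ge c(m-k)$ and $h(R_0-m)=h(R_0-K)$. ∎

The range of $\alpha$ in Theorem 3.5 cannot be enlarged at either end.

**Theorem 3.6.** Fix $c\in(0,1]$ and $\alpha\in[0,1]$. Then $\mathrm{PoA_d}(\alpha,c,\eta)\to1$ as $\eta\to0$ if and only if $\alpha_c\le\alpha<1$.

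Moreover, if $\alpha<\alpha_c$, there are $y_0>1$, $\Delta>0$ and $\eta_0>0$ with the following property. For all $K\ge2$ and $\eta<\eta_0$, the instance with $R_0=Ky_0$ and $C=c/R_0$ has an ESS on $K$ locations with
$$A(x)\ge A_K^*+\Delta,\qquad J(x)\ge J_K^*+\Delta.$$

*Proof.* Let $\alpha_c\le\alpha<1$. Theorem 3.5 bounds every ratio $J(x)/J^*$ by $1+\varepsilon/c$, so we need only check that dispersed ESS exist. At $y=1$, equations (11) and (4) give $w=1-p$ and $w'=(1-p)/p$, where $p\le\sqrt{2\lambda}$. By (3), $g'(1)>0$ for small $\eta$. The equal split among $R_0$ locations is then a dispersed ESS for every integer $R_0\ge2$.

The case $\alpha=1$ is due to [1]. There $g(0^+)=\eta<C+\eta$ and $g'(0^+)=2\eta(1-\eta)>0$. So the equal split among $K$ locations is an ESS for all large $K$, and its cost is at least $CK$. Hence $\mathrm{PoA_d}=\infty$.

Finally, let $\alpha<\alpha_c$. The function
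$$1+\alpha w_0'-\frac{(1-\alpha)c}{\varphi w_0}$$
equals $-\sigma>0$ at $p=0$, so it is positive at some $p_0>0$. Put $y_0:=\varphi(p_0)$ and $u:=y_0-1$. By (3), $g'(y_0)>0$ for small $\eta$. For every $K\ge2$, the equal split is then an ESS with attack rate at least $h(u)/y_0$.

Compare it with the allocation whose local reproduction numbers are $(1,\dots,1,1+Ku)$. By Lemma 3.2, the latter has attack rate at most
$$\frac{h(Ku)}{Ky_0}+\sqrt{2\lambda}\le\frac{h(2u)}{2y_0}+\sqrt{2\lambda}.$$
Strict concavity gives $h(u)>h(2u)/2$. For small $\eta$, the attack rates thus differ by at least some $\Delta>0$ independent of $K$. Both allocations use $K$ locations, so their social costs differ by the same amount. Since $J^*\le C+1\le2$, we conclude that $\mathrm{PoA_d}\ge1+\Delta/2$. ∎

For $c\le1$ and $\alpha_c\le\alpha<1$, Proposition 3.3 forces every $y_i$ in a dispersed ESS toward $1$. So for a fixed non-integer $R_0$ and small $\eta$, no dispersed ESS exists. Good stable states exist nonetheless, because one location can hold the remainder.

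**Theorem 3.7.** Fix $R_0$ and $C$ with $c\le1$, and let $\alpha_c\le\alpha<1$. There are stable states $x^\eta$ such that $J(x^\eta)-J^*\to0$ as $\eta\to0$.

*Proof.* By (10),
$$J^*\ge J_0:=\min_{K\ge1}\frac{cK+h(R_0-K)}{R_0}.$$
If $R_0\le1$, the single-location allocation is stable and its cost tends to $J_0=C$.

Otherwise write $R_0=n+r$, with $n\ge1$ an integer and $0\le r<1$. Since $h'>1\ge c$ on $(0,\infty)$, the minimum is attained at $K=n$ or $K=n+1$. Define $y^*=(1,\dots,1,z)$ as follows:

- If $h(r)\le c$, use $n$ locations and $z=1+r$.
- If $h(r)>c$, use $n+1$ locations and $z=r$. In this case $r>c/2$, because $h(r)\le2r$.

The cost of $y^*$ tends to $J_0$. If $y^*$ has only one location, it is already stable, so assume that it has at least two.

Let $g_0$ and $\Phi_0$ be defined like $g$ and $\Phi$, with $P_0$ in place of $P$. We have
$$\int_1^yg=(1-\alpha)\Big(c\log y+\int_1^yP\Big)+\alpha\big(\rho(y)-\rho(1)\big),$$
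so Lemma 3.2 shows that $\Phi\to\Phi_0$ locally uniformly. The function $g_0$ is continuous except at $y=1$, where it jumps from $g_-:=(1-\alpha)c$ to $g_+:=g_-+2\alpha$.

We claim that $g_-<g_0(z)<g_+$ if $z\ne1$.

- On $(1,\infty)$, Lemma 3.1 shows that the bracket in (3) for $\eta=0$ is less than $-\sigma\le0$. So $g_0$ decreases strictly from $g_+$. Its limit is at least $1$, because $g_0\ge P_0$. Since $1>g_-$, the claim holds for $z>1$.
- If $z=r<1$, then $g_-<g_0(z)=(1-\alpha)c/r<2(1-\alpha)$. Moreover $2(1-\alpha)\le g_+$, because $\alpha\ge\alpha_c>(2-c)/(4-c)$.

Let $\bar g:=g_0(z)$ if $z\ne1$, and choose any $\bar g\in(g_-,g_+)$ if $z=1$. For a perturbation $\xi$ with $\sum_i\xi_i=0$,
$$\Phi_0(y^*+\xi)-\Phi_0(y^*)=\sum_{i:\,y_i^*=1}\big[(g_+-\bar g)\xi_i^++(\bar g-g_-)\xi_i^-\big]+o(\|\xi\|).$$
The sum omits at most one coordinate, so it is at least a positive multiple of $\|\xi\|$. Thus $y^*$ is the unique minimizer of $\Phi_0$ on a small closed ball in the hyperplane $\sum_iy_i=R_0$.

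By uniform convergence, minimizers of $\Phi$ on this ball converge to $y^*$ and are eventually interior. They are then local minimizers with equal perceived costs, and hence stable states. Their social costs converge to $J_0\le J^*$. ∎

### E. Unequal Susceptibility

The constant $3/5$ reflects the assumption that everyone is equally susceptible. Suppose instead that each individual has a susceptibility $Z>0$ with $\mathbb EZ=1$. It is unknown to her, and is independent of her location and of initial infection. The final-size equation (1) then becomes [12]
$$1-p=(1-\eta)\,\mathbb E\,e^{-Zyp}.$$
We define $P$, $g$ and $W$ from this equation as before.

**Theorem 3.8.** Let $\alpha\in[0,1)$.

1. Suppose that $\mathbb EZ^3<\infty$, and let $\kappa:=\mathbb EZ^3/(\mathbb EZ^2)^2$. If $\alpha(9-4\kappa)<3$, then $\liminf_{\eta\to0}W(\alpha,\eta)>0$.
2. If $Z$ is gamma distributed with variance $v>0$, then $W(\alpha,\eta)\to0$ as $\eta\to0$ if and only if
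$$\alpha\ge\frac{3(1+v)}{5+v}.$$
In that case $W=O(\eta^{1/4})$. For $v\ge1$, no $\alpha<1$ qualifies.

By the Cauchy–Schwarz inequality, $\kappa\ge1$, with equality only for constant $Z$. So $\alpha=3/5$ fails for every nonconstant distribution with a finite third moment.

*Proof.* Let $F(u):=1-\mathbb Ee^{-Zu}$ and $m_j:=\mathbb EZ^j$. The inverse of $P$ and its limit are now
$$Y(p)=\frac1pF^{-1}\Big(\frac{p-\eta}{1-\eta}\Big),\qquad\varphi(p)=\frac{F^{-1}(p)}p.$$
Convexity of $F^{-1}$ gives $Y'>0$. With $w=Y/Y'$ and $w_0=\varphi/\varphi'$, equations (3) and (13) hold with the same proofs.

The function $F$ is $C^3$ on $[0,\infty)$, so $\varphi$ is $C^2$ on $[0,1)$. Inverting the Taylor expansion of $F$ gives
$$\varphi(0)=1,\qquad\varphi'(0)=\frac{m_2}2,\qquad\varphi''(0)=m_2^2-\frac{m_3}3.$$
Hence $w_0'(0)=-(9-4\kappa)/3$. Under the hypothesis of point 1, $1+\alpha w_0'(p_0)>0$ for some $p_0>0$. Since $w'(p_0)\to w_0'(p_0)$, equation (13) gives $W\ge p_0$ for small $\eta$.

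For the gamma distribution, $9-4\kappa=(5+v)/(1+v)$, so point 1 proves necessity in point 2. For sufficiency, put $b:=1+v$ and let $3b/(b+4)\le\alpha<1$, which forces $b<2$. Here
$$\varphi(p)=\frac{(1-p)^{-v}-1}{vp},\qquad Y(p)=(1-\eta)^v\Big(\varphi(p)-\frac{\lambda_v}p\Big),$$
where $\lambda_v:=\eta\varphi(\eta)\sim\eta$. We repeat the proof of Lemma 3.1. Both $(pY)'$ and $(p\varphi)'$ are constant multiples of $(1-p)^{-b}$, so (4) and (7) become
$$p(1-p)(w'-1)=w\,\big(2-(b+2)p-bw\big),$$
$$p(1-p)w_0'''=-2(1+w_0')(1+bw_0')-\big(2bw_0-(2-b)p\big)w_0''.$$
The initial values are
$$w_0(0)=\frac2b,\qquad w_0'(0)=-\frac{b+4}{3b}<-1,\qquad w_0''(0)=-\tau,$$
where $\tau:=(2-b)(b+1)/(9b)>0$.

If $w_0''<0$ on $[0,p)$, then at $p$ we have $2(1+w_0')(1+bw_0')>4\tau$ and $2bw_0-(2-b)p<4$. So $w_0'''(p)<0$ whenever in addition $-\tau\le w_0''(p)\le0$. As in Lemma 3.1, this first excludes a zero of $w_0''$ and then gives $w_0''<-\tau$ on $(0,1)$.

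The coefficient of $p^n$ in $\varphi'$ is $(b+n)/(n+2)$ times that in $(p\varphi)'=(1-p)^{-b}$. Thus $\varphi'\ge\frac12(1-p)^{-b}$, and (8) holds with $\lambda_v$ in place of $\lambda$. Equation (9) becomes
$$p(1-p)(w'-w_0')=\delta\big(b(w_0+w)-2+(b+2)p\big)\le\delta\Big(2-\frac{2-b}3p\Big)\le2\delta.$$
Therefore
$$w'(p)\le-\frac{b+4}{3b}-\tau p+\frac{8\lambda_v}{p^3},$$
and (13) gives $W\le(8\lambda_v/\tau)^{1/4}$. ∎

## IV. Conclusion

For a lightly seeded epidemic with $CR_0\le1$, the two failures found in [1] leave a sharply bounded interval of altruism levels between them. In that interval, uncoordinated individuals use their locations almost as well as a planner would, up to the cost of one location. They do not open new locations, so coordination is still needed for that. The conclusion also depends on the disease: with gamma-distributed susceptibility of variance at least one, no partial altruism rules out several stable outbreaks at once.
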